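\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\Fg}{\mathcal{F}_{\ell,L}}
\newcommand{\FE}{\mathcal{F}_{\ell,L,\mathcal{E}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Regularity from Minimality:\\ A Short Proof of the QCQP Formulation of Nearest Brenier Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal transport map can be estimated from samples by fitting the gradient of a smooth and strongly convex potential. \citet{paty} showed that this fit reduces to a finite-dimensional problem with quadratic constraints, and that a quadratically constrained quadratic program (QCQP) evaluates the fitted potential at any new point. Their proof quotes two theorems on smooth convex interpolation, a subject usually developed through convex duality or the regularity of envelopes. We give a proof from the definitions, about one page long, that needs neither. It rests on one observation: moving a point by $h$ and its candidate gradient by $Lh$, where $L$ is the smoothness constant, changes all the constraints by the same amount. This turns minimality in the QCQP at one point into the interpolation inequality between that point and every other. We also show, with a three-point example, which notion of local regularity the theorem requires.
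\end{abstract}

\section{INTRODUCTION}

Optimal transport (OT) maps are estimated from data in tasks such as domain adaptation~\citep{courty} and color transfer~\citep{ferradans}. For the quadratic cost these maps are gradients of convex potentials~\citep{brenier}, so one can regularize a map by bounding the curvature of its potential. Given measures $\mu$ and $\nu$, \citet{paty} select, among potentials that are $\ell$-strongly convex and $L$-smooth on each cell of a partition, one whose gradient sends $\mu$ closest to $\nu$; see \citet{tanguy} for later developments. Their main theorem concerns discrete measures and has two parts. Finitely many quadratic inequalities describe the admissible values and gradients on the support of $\mu$, and a QCQP returns the value and gradient at any other point. These parts are deduced from Theorems~3.8 and~3.14 of \citet{taylorthesis}, which contain all the difficulty.

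\medskip\noindent\textbf{Smooth Convex Interpolation.}
The inequalities are those of \citet{thg}, who reduce the problem to nonsmooth interpolation by subtracting quadratics and taking Fenchel conjugates. In the tradition of \citet{wells} and \citet{legruyer}, \citet{am} proved the convex case in Hilbert spaces by adding one point at a time, a method also developed by \citet{rubbens}. Explicit constructions include the sup-inf formulas of \citet{lgp}, which optimize over the gradient at the new point, a limit of Lasry--Lions regularizations~\citep{dhll}, and a convex envelope of parabolas~\citep{alm}. The last of these gives the largest interpolant, whereas the QCQP computes the smallest.

Two works are closest to ours. The shortest proof we know that the inequalities are sufficient is that of \citet[Theorem~1]{dt}, after \citet{drori17}. Their interpolant is a maximum over a simplex. They use convexity under partial minimization, optimality conditions on the simplex, and the fact that a semiconvex and semiconcave function has a Lipschitz gradient. Necessity is quoted, and a further duality argument is needed to reach the QCQP. \citet[\S2]{fn} study the value of the QCQP itself, for $\ell=0$ and for data already known to come from a smooth convex function. They pass to the simplex by strong duality, identify the gradient by Danskin's theorem, and prove smoothness by computing a Fenchel conjugate.

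\medskip\noindent\textbf{Contributions.}
The theorem and the interpolant are due to the authors above. What we add is the following.
\begin{enumerate}
\item We show directly that the solutions of the QCQP at any two points satisfy the interpolation inequality (Proposition~\ref{prop:main}). Differentiability, the formula for the gradient and both curvature bounds follow together. The proof uses no conjugate, multiplier, minimax theorem or regularity theorem, and no reduction to $\ell=0$.
\item We obtain both parts of the theorem of \citet{paty} from this single step, for all $0\le\ell\le L$.
\item We show that, with several cells, the potential must be understood to agree on each cell with a globally regular function. The theorem is false if regularity is only required inside the cells (Proposition~\ref{prop:local}).
\end{enumerate}

\section{INTERPOLATION INEQUALITIES}\label{sec:ineq}

We fix $0\le \ell<L$ and write $c:=L-\ell$. The endpoint $\ell=L$ is covered in Remark~\ref{rem:equal}.

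\medskip\noindent\textbf{Smooth and Strongly Convex Functions.}
Let $\Fg$ be the set of differentiable $f:\Rd\to\R$ such that $\nabla f$ is $L$-Lipschitz and $f-\frac\ell2\|\cdot\|^2$ is convex. Such functions satisfy, for all $x,h\in\Rd$,
\begin{equation}\label{eq:taylor}
\frac\ell2\|h\|^2\le f(x+h)-f(x)-\dotp{\nabla f(x)}{h}\le\frac L2\|h\|^2 .
\end{equation}
The lower bound says that $f-\frac\ell2\|\cdot\|^2$ lies above its tangents, which is equivalent to its convexity. The upper bound follows by integrating $\nabla f$ along $[x,x+h]$.

\medskip\noindent\textbf{The Shift Identity.}
A \emph{jet} is a triple $p=(\bar x,u,z)\in\Rd\times\R\times\Rd$, thought of as a point, a value and a gradient. For $x,g\in\Rd$, set
\begin{equation}\label{eq:Q}
Q_p(x,g):=u+\dotp{z}{x-\bar x}+\frac\ell2\|x-\bar x\|^2+\frac{\|w\|^2}{2c},
\qquad w:=g-z-\ell(x-\bar x).
\end{equation}
Replace $(x,g)$ by $(x+h,g+Lh)$. The sum of the first three terms changes by $\dotp{g-w}{h}+\frac\ell2\|h\|^2$. The vector $w$ becomes $w+ch$, so the last term changes by $\dotp{w}{h}+\frac c2\|h\|^2$. Hence
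\begin{equation}\label{eq:shift}
Q_p(x+h,g+Lh)=Q_p(x,g)+\dotp{g}{h}+\frac L2\|h\|^2 .
\end{equation}
What matters is that \emph{the increment does not depend on $p$}.

The next characterization is classical (see \citealp[Theorem~2.1.5]{nesterov}, for $\ell=0$). We include the usual argument, written with~\eqref{eq:shift}, so that nothing has to be quoted.

\begin{proposition}\label{prop:char}
Let $f:\Rd\to\R$ and $G:\Rd\to\Rd$ be any maps. Then $f\in\Fg$ and $\nabla f=G$ if and only if
\begin{equation}\label{eq:pair}
f(x)\ge Q_{(\bar x,f(\bar x),G(\bar x))}\big(x,G(x)\big)\qquad\text{for all }x,\bar x\in\Rd .
\end{equation}
\end{proposition}

\section{REGULARITY FROM MINIMALITY}\label{sec:main}

\noindent\textbf{Nearest Brenier Potentials.}
Let $\mu=\sum_{i=1}^n a_i\delta_{x_i}$ and $\nu=\sum_{j=1}^m b_j\delta_{y_j}$ be probability measures on $\Rd$ with positive weights. A map $T$ pushes $\mu$ forward to $T_\sharp\mu=\sum_i a_i\delta_{T(x_i)}$. The Wasserstein distance is given by
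\[
W_2^2\Big(\sum_i a_i\delta_{z_i},\nu\Big)=\min_P\sum_{i,j}P_{ij}\|z_i-y_j\|^2,
\]
where $P$ ranges over nonnegative matrices with row sums $a_i$ and column sums $b_j$. Let $\mathcal E=(E_1,\dots,E_K)$ be a partition of $\Rd$, and put $I_k:=\{i: x_i\in E_k\}$.

\begin{definition}\label{def:ssnb}
A potential $f\in\FE$ is given by functions $f_1,\dots,f_K\in\Fg$, with $f(x):=f_k(x)$ and $\nabla f(x):=\nabla f_k(x)$ for $x\in E_k$. It is a smooth strongly convex nearest Brenier (SSNB) potential if it minimizes $W_2(\nabla f_\sharp\mu,\nu)$ over $\FE$.
\end{definition}

\begin{remark}
For $K=1$ this is exactly the definition of \citet{paty}. For $K>1$ it is the class used in their proof, which applies a whole-space interpolation theorem to each cell. Their wording asks for regularity only in the interior of each cell. Section~\ref{sec:local} shows that the theorem cannot hold under that weaker requirement.
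\end{remark}

\noindent\textbf{The Two Programs.}
For $u\in\R^n$ and $z\in(\Rd)^n$, write $p_i:=(x_i,u_i,z_i)$. The fitting problem is
\begin{equation}\label{eq:fit}
\min_{u,z}\ W_2^2\Big(\sum_i a_i\delta_{z_i},\nu\Big)
\quad\text{s.t.}\quad u_i\ge Q_{p_j}(x_i,z_i)\quad\forall k\le K,\ \forall i,j\in I_k ,
\end{equation}
and the evaluation problem at a point $x\in E_k$ is
\begin{equation}\label{eq:eval}
\min_{v\in\R,\ g\in\Rd}\ v\quad\text{s.t.}\quad v\ge Q_{p_i}(x,g)\quad\forall i\in I_k .
\end{equation}
These are Problems (1) and (2) of \citet{paty}, because expanding $\|w\|^2$ in~\eqref{eq:Q} gives
\[
Q_{p_i}(x,g)=u_i+\dotp{z_i}{x-x_i}+\frac{\frac1L\|g-z_i\|^2+\ell\|x-x_i\|^2-2\frac\ell L\dotp{z_i-g}{x_i-x}}{2(1-\ell/L)} .
\]
We say that $f$ \emph{interpolates} $(u,z)$ if $f(x_i)=u_i$ and $\nabla f(x_i)=z_i$ for all $i$.

\begin{theorem}[{\citealp[Theorem~1]{paty}}]\label{thm:main}
\leavevmode
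\begin{enumerate}
\item[(i)] A pair $(u,z)$ is feasible for~\eqref{eq:fit} if and only if some $f\in\FE$ interpolates it. Such an $f$ is an SSNB potential if and only if $(u,z)$ is optimal, and optimal pairs exist.
\item[(ii)] Every feasible pair has an interpolant $f\in\FE$ such that $(f(x),\nabla f(x))$ is the unique solution of~\eqref{eq:eval} whenever $x\in E_k$ and $I_k\ne\emptyset$. On these cells, $f$ is the smallest interpolant in $\FE$.
\end{enumerate}
\end{theorem}

A cell with $I_k=\emptyset$ carries no mass and no constraint, and $f_k$ can be chosen freely there.

\begin{remark}\label{rem:equal}
The theorem also holds for $\ell=L$, if the term $\|w\|^2/(2c)$ in~\eqref{eq:Q} is read as its limit: $0$ when $w=0$, and $+\infty$ otherwise.
\end{remark}

\noindent\textbf{The Evaluation Problem as a Construction.}
We use~\eqref{eq:eval} to \emph{define} the potential. It turns out to be regular for arbitrary jets, and the constraints of~\eqref{eq:fit} only serve to make it pass through the data.

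\begin{proposition}\label{prop:main}
Let $(p_i)_{i\in I}$ be a finite nonempty family of jets, and let $\Phi:=\max_{i\in I}Q_{p_i}$. For every $x$, the function $\Phi(x,\cdot)$ has a unique minimizer $G(x)$. The function $F(x):=\Phi(x,G(x))$ belongs to $\Fg$, and $\nabla F=G$.
\end{proposition}

The argument is as follows. Fix $\bar x$ and let $p=(\bar x,F(\bar x),G(\bar x))$. The strongly convex function $\Phi(\bar x,\cdot)$ grows quadratically away from its minimizer, which says exactly that $\Phi\ge Q_p$ on the slice $x=\bar x$. By~\eqref{eq:shift}, $\Phi\ge Q_p$ then holds everywhere. At the point $(x,G(x))$ this is~\eqref{eq:pair}. Complete proofs are in Appendix~\ref{app}.

Both ingredients have precedents. For $\ell=0$, \citet{fn} use strong convexity in $g$ to get uniqueness of the minimizer. Their equation~(2.42), written in order to aggregate bounds, implies~\eqref{eq:shift} in that case. Still for $\ell=0$, the substitution $\xi=x-g/L$ shows that $F$ is a \citet{moreau} envelope of a piecewise affine function, and quadratic growth is the familiar inequality satisfied by a proximal point. We have not seen the two combined to prove the interpolation theorem.

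\begin{remark}
The brevity does not come from finiteness. Take any nonempty family of jets in a Hilbert space with $u_i\ge Q_{p_j}(x_i,z_i)$ for all $i,j$, and let $\Phi:=\sup_i Q_{p_i}$. Then $\Phi(x,\cdot)$ is lower semicontinuous and strongly convex, and by~\eqref{eq:shift} it is finite at $z_i+L(x-x_i)$. It therefore has a minimizer, and the rest of the argument is unchanged. This recovers the extension theorem of \citet{am}.
\end{remark}

\section{LOCAL REGULARITY AND THE ROLE OF THE PARTITION}\label{sec:local}

This section is not needed for the proof of Theorem~\ref{thm:main}; it justifies Definition~\ref{def:ssnb}. The proof of~\eqref{eq:pair} evaluates $f$ at an auxiliary point, which may lie outside the cell containing $x$ and $\bar x$. \citet{drori18} showed that this is a real obstruction, by constructing a smooth convex function on a half-plane that violates~\eqref{eq:pair}. That alone does not settle the matter for~\eqref{eq:fit}, where the values $u_i$ are free. The next example shows that the optimal cost itself changes.

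\begin{proposition}\label{prop:local}
Let $d=2$, $\ell=0$ and $L=2$. There exist a partition into two half-planes, a function $f$ that is convex with $2$-Lipschitz gradient in the interior of each, and three-point measures $\mu,\nu$, with $\mu$ supported in the interior of one cell, such that $\nabla f_\sharp\mu=\nu$ while the minimum of~\eqref{eq:fit} is positive.
\end{proposition}

For potentials that are only regular inside the cells, Problem~\eqref{eq:fit} thus gives an upper bound on the optimal cost, and this bound can be strict.

\section{CONCLUSION}

The program that evaluates an SSNB potential also constructs it. Its constraints all change in the same way under the shift $(x,g)\mapsto(x+h,g+Lh)$, so minimality at each point yields the interpolation inequality between all pairs of points. This gives the finite-dimensional reduction and the out-of-sample formula in one step.

\appendix
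\section{PROOFS}\label{app}

\paragraph{Proof of Proposition~\ref{prop:char}}
Let $f\in\Fg$, $p=(\bar x,f(\bar x),\nabla f(\bar x))$ and $g=\nabla f(x)$. With $w$ as in~\eqref{eq:Q}, take $h=-w/c$, so that the last term of $Q_p(x+h,g+Lh)$ vanishes. The lower bound of~\eqref{eq:taylor} at $\bar x$ and the upper bound at $x$ give
\[
Q_p(x+h,g+Lh)\le f(x+h)\le f(x)+\dotp{g}{h}+\frac L2\|h\|^2 .
\]
By~\eqref{eq:shift}, $Q_p(x,g)\le f(x)$, which is~\eqref{eq:pair}.

Conversely, assume~\eqref{eq:pair}. Put $h=x-\bar x$, $w=G(x)-G(\bar x)-\ell h$ and $r=f(x)-f(\bar x)-\dotp{G(\bar x)}{h}-\frac\ell2\|h\|^2$. Inequality~\eqref{eq:pair}, and the same inequality with $x$ and $\bar x$ exchanged, read
\[
\frac{\|w\|^2}{2c}\le r\le\dotp{w}{h}-\frac{\|w\|^2}{2c}.
\]
By Cauchy--Schwarz, $\|w\|\le c\|h\|$, and then $0\le r\le c\|h\|^2$. The first bound gives $\|G(x)-G(\bar x)\|\le(c+\ell)\|h\|=L\|h\|$. The second shows that $f$ is differentiable with $\nabla f=G$, and $r\ge0$ is $\ell$-strong convexity. \qed

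\paragraph{Proof of Proposition~\ref{prop:main}}
Fix $\bar x$. The function $\varphi:=\Phi(\bar x,\cdot)$ is $\|\cdot\|^2/(2c)$ plus a maximum of finitely many affine functions. It is continuous and coercive, so it has a minimizer $\bar g$. It is also $1/c$-strongly convex, so for $g\in\Rd$ and $0<t<1$,
\[
0\le\frac{\varphi(\bar g+t(g-\bar g))-\varphi(\bar g)}{t}\le\varphi(g)-\varphi(\bar g)-\frac{1-t}{2c}\|g-\bar g\|^2 .
\]
In particular the minimizer $\bar g=G(\bar x)$ is unique. Letting $t\to0$ and writing $p=(\bar x,F(\bar x),G(\bar x))$, we get
\[
\Phi(\bar x,g)\ge F(\bar x)+\frac{\|g-G(\bar x)\|^2}{2c}=Q_p(\bar x,g)\qquad\text{for all }g\in\Rd .
\]
By~\eqref{eq:shift}, the function $\Phi-Q_p=\max_i(Q_{p_i}-Q_p)$ is invariant under $(x,g)\mapsto(x+h,g+Lh)$. The choice $h=\bar x-x$ moves any pair $(x,g)$ to one with first component $\bar x$, so $\Phi\ge Q_p$ everywhere. Thus, for all $x$,
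\[
F(x)=\Phi(x,G(x))\ge Q_p(x,G(x)).
\]
Since $\bar x$ was arbitrary, $(F,G)$ satisfies~\eqref{eq:pair}, and Proposition~\ref{prop:char} applies. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
If $f\in\FE$ interpolates $(u,z)$, Proposition~\ref{prop:char} applied to each $f_k$ shows that $(u,z)$ is feasible.

Conversely, let $(u,z)$ be feasible. If $I_k=\emptyset$, take $f_k=\frac\ell2\|\cdot\|^2$. Otherwise let $\Phi_k:=\max_{i\in I_k}Q_{p_i}$ and $f_k(x):=\min_g\Phi_k(x,g)$. By Proposition~\ref{prop:main}, $f_k\in\Fg$ and $\nabla f_k(x)$ is the unique minimizer. For $i\in I_k$ and every $g$, feasibility and~\eqref{eq:Q} give
\[
\Phi_k(x_i,z_i)\le u_i\le Q_{p_i}(x_i,g)\le\Phi_k(x_i,g).
\]
Hence $f_k(x_i)=u_i$ and $\nabla f_k(x_i)=z_i$, so the $f_k$ define an interpolant $f\in\FE$.

The constraints of~\eqref{eq:eval} say that $v\ge\Phi_k(x,g)$, so its unique solution is $(f_k(x),\nabla f_k(x))$. For any interpolant $\tilde f\in\FE$, the pair $(\tilde f(x),\nabla\tilde f(x))$ is feasible for~\eqref{eq:eval} by Proposition~\ref{prop:char}, so $\tilde f(x)\ge f(x)$. This proves (ii).

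Any interpolant $f$ of $(u,z)$ satisfies $\nabla f_\sharp\mu=\sum_i a_i\delta_{z_i}$. Definition~\ref{def:ssnb} and Problem~\eqref{eq:fit} therefore minimize the distance to $\nu$ over the same set of measures, and their minimizers correspond.

It remains to see that optimal pairs exist. The feasible set is closed, and it contains the data of $\frac\ell2\|\cdot\|^2$. The objective is continuous and at least $a_i\min_j\|z_i-y_j\|^2$ for each $i$, so $z$ is bounded along a minimizing sequence. By adding constants we may take one $u_i$ equal to $0$ in each nonempty $I_k$. The constraints imply $u_i-u_j\ge\dotp{z_j}{x_i-x_j}$ for all $i,j\in I_k$, so $u$ is then bounded too. Any limit point is optimal. \qed

\paragraph{Proof of Remark~\ref{rem:equal}}
By~\eqref{eq:taylor}, $\mathcal F_{L,L}$ consists of the sums of $\frac L2\|\cdot\|^2$ and an affine function. Exactly one of them has the jet $p_i$, namely $q_i(x)=u_i+\dotp{z_i}{x-x_i}+\frac L2\|x-x_i\|^2$. The constraint $v\ge Q_{p_i}(x,g)$ now means that $g=\nabla q_i(x)$ and $v\ge q_i(x)$. So the constraint $(i,j)$ of~\eqref{eq:fit} says that the affine function $q_i-q_j$ is a nonnegative constant. Feasibility thus means that, for each $k$, the $q_i$ with $i\in I_k$ coincide. This is also the condition for an interpolant to exist, and~\eqref{eq:eval} then returns the value and gradient of the common quadratic. The last two paragraphs of the previous proof apply unchanged. \qed

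\paragraph{Proof of Proposition~\ref{prop:local}}
Write points of $\R^2$ as $(t,s)$, take the cells $\{s>0\}$ and $\{s\le0\}$, and let
\[
f(t,s)=\tfrac12(t^2+s^2)+e^{-|s|}\sin t .
\]
For $s\neq0$ the Hessian of $f$ has eigenvalues $1\pm e^{-|s|}\in(0,2)$, so $f$ is convex with $2$-Lipschitz gradient on each open half-plane. Let $\theta=\pi/3$ and $\varepsilon>0$. For $i=1,2,3$ put $x_i=((i-2)\theta,\varepsilon)$ and $y_i=\nabla f(x_i)$, and let $\mu$ and $\nu$ be uniform on these points. Then $\nabla f_\sharp\mu=\nu$. As $\varepsilon\to0$,
\[
y_1\to\Big(\tfrac12-\theta,\tfrac{\sqrt3}2\Big),\qquad y_2\to(1,0),\qquad y_3\to\Big(\tfrac12+\theta,-\tfrac{\sqrt3}2\Big),
\]
so the first coordinates of $y_1,y_2,y_3$ are strictly increasing for small $\varepsilon$.

Suppose that a feasible pair $(u,z)$ has cost zero. Then $(z_i)$ is a permutation of $(y_i)$. Adding the constraints $(i,j)$ and $(j,i)$ gives $\dotp{z_i-z_j}{x_i-x_j}\ge0$. The first coordinates of the $z_i$ are therefore nondecreasing, and $z_i=y_i$ for all $i$. Adding the constraints $(2,1)$, $(3,2)$ and $(1,3)$ eliminates $u$ and gives, with indices modulo $3$,
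\[
0\ge\sum_{i=1}^3\Big(\dotp{y_i}{x_{i+1}-x_i}+\tfrac14\|y_{i+1}-y_i\|^2\Big).
\]
As $\varepsilon\to0$, the right-hand side tends to
\[
\Big(\frac\theta2-3\theta^2\Big)+\frac{6\theta^2+5}{4}=\frac{5+2\theta-6\theta^2}{4},
\]
which is positive because $1<\theta<1.05$. So for small $\varepsilon$ no feasible pair has cost zero. The minimum of~\eqref{eq:fit} is attained by Theorem~\ref{thm:main}, and is therefore positive. \qed

\end{document}
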